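# Cutting Plane Algorithms for Two-Stage Stochastic Linear Programs with a Strongly Polynomial Number of Oracle Calls, and Lower Bounds Nearly Tight in the Number of Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting plane algorithm for a two-stage stochastic linear program sees the second stage only through an oracle that returns cuts. The known polynomial bounds on the number of calls contain a factor $L$ that measures the accuracy or the size of the numbers. We show that this factor can be removed when cuts come from dual vertices and a box containing a solution is known. With $K$ realizations, stage dimensions at most $D$ and arbitrary real data, an exact solution is found in $O(K^2D^5\log D)$ calls. With lexicographic tie-breaking, $O(KD^5(D\log D+\log K))$ calls suffice. Only calls are counted: the work between them is not polynomial.

The second bound is optimal in $K$ up to logarithmic factors. There are problems with $D=O(\log^3K)$ that require $K$ calls from any randomized algorithm, even if each call returns a separate cut for every realization. For normalized problems with $D$ at least a constant times $\log^3\min\{K,L\}$, accuracy $2^{-L}$ therefore costs $\min\{K,L\}$ calls, up to factors polynomial in $D$. When the first-stage dimension is fixed and the recourse function is finite, separate cuts are exponentially more powerful than aggregated ones as a function of $K$.

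*Key words:* Stochastic programming, cutting planes, L-shaped method, multi-cut method, oracle complexity, centerpoint.

## 1 Introduction

We study the problem

$$\text{minimize } c^{\mathsf T}x+\mathcal Q(x)\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $x\in\mathbb R^{n_1}$ and

$$\mathcal Q(x):=\sum_{l=1}^Kp^lQ^l(x),\qquad Q^l(x):=\inf\{(q^l)^{\mathsf T}y: M^ly=h^l-T^lx,\ y\ge0\}. \tag{2}$$

Here $p^l>0$ and $M^l\in\mathbb R^{m_2\times n_2}$. The data are arbitrary real numbers. We put $D:=\max\{n_1,m_2,n_2,2\}$ and write $e$ for a vector of ones.

Cutting plane algorithms divide the work between a *master*, which chooses trial points, and an *oracle*, which examines the second stage. The algorithm of Van Slyke and Wets [21] is exact. Its number of calls has a bound that does not involve the values of the data, but that bound is exponential in $D$. Ariyawansa and Jiang [1] obtained polynomial bounds by choosing centers as trial points. Their best bound, based on Vaidya's method [20], is $O(n_1L)$ calls. It does not involve $K$, but it is not bounded in terms of the dimensions alone.

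Two questions remain. First, can the number of calls be both polynomial and independent of the numbers? Second, can the master do better if it receives one cut per realization, as proposed by Birge and Louveaux [3]? We answer both.

The master knows $A,b,c$ and the dimensions, but none of the data in (2). We assume that

(A1) $A$ and all $M^l$ have full row rank, and each $W^l:=\{w:(M^l)^{\mathsf T}w\le q^l\}$ is nonempty;

(A2) the master knows a number $R$ such that (1) has a minimizer $x^*$ with $x^*\le Re$ and $|\mathcal Q(x^*)|\le R$.

None of our bounds depends on $R$. Let $X:=\{x:Ax=b,\ 0\le x\le Re\}$. As in [21], a *feasibility cut* has the form

$$w^{\mathsf T}(h^l-T^lx)\le0,\qquad w\text{ a vertex of }\{w:(M^l)^{\mathsf T}w\le0,\ -e\le w\le e\}, \tag{3}$$

and an *optimality cut* has the form

$$\sum_{l=1}^Kp^l(w^l)^{\mathsf T}(h^l-T^lx)\le\theta,\qquad w^l\text{ a vertex of }W^l. \tag{4}$$

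We use three oracles.

- A *vertex oracle*, given $(\bar x,\bar\theta)$, either reports correctly that $\mathcal Q(\bar x)\le\bar\theta$ or returns any violated cut (3) or (4).
- The *lexicographic oracle*, given $\bar x$, returns a violated cut (3) if $\mathcal Q(\bar x)=+\infty$. Otherwise it returns (4), where $w^l$ is the vertex optimal at $\bar x$ for which $-(T^l)^{\mathsf T}w^l$ is lexicographically largest.
- The *multi-cut oracle* acts like the lexicographic oracle, but returns the $K$ terms of (4) separately.

The restriction to vertices, which is not made in [1], is essential to our upper bounds. As in [16], we count calls and place no limit on the master's computation. In particular, we do not obtain a strongly polynomial *time* algorithm.

Under (A1) and (A2), problem (1) can be solved exactly with $O(K^2D^5\log D)$ calls to a vertex oracle, or $O(KD^5(D\log D+\log K))$ calls to the lexicographic oracle (Theorem 5). Conversely, $K$ calls to the multi-cut oracle can be necessary when $D=O(\log^3K)$ (Theorem 11). For fixed $n_1$ and $\mathcal Q$ finite on $X$, however, the multi-cut oracle needs a number of calls only polylogarithmic in $K$ (Theorem 7). The lexicographic oracle can need $(K-1)/2$ calls already for $n_1=1$ (Theorem 8).

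Earlier polynomial bounds for exact optimization with a separation oracle rely on the bit size of the polyhedron or its minimizers [9,10,12], or on a condition number [7]. The ellipsoid method has no bound in terms of the dimensions alone [19], and Dadush, Végh and Zambelli [7] point out that no strongly polynomial algorithm can be expected for a general oracle. We avoid this obstruction by using the fact that the oracle is itself a linear program of known size. Strongly polynomial algorithms for block-structured programs with fixed block dimensions [6] require the data explicitly. The classical lower bound of order $L$ [16] concerns unstructured functions. It does not cover an oracle that answers separately for many very small linear programs.

Several of our tools are borrowed. We use centerpoints of discrete sets as in [2] and Littlestone's halving principle [13]. The link between mistake bounds and algebraic notions of rank is known in learning theory [5]. The algorithm of §5 follows Megiddo's multidimensional search [15], and the indexing in §6.2 is that of Fenwick's tree [8].

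In §2 we describe and analyze the basic algorithm. In §3 we examine the cuts that the oracle can return, and in §4 we apply the algorithm to (1). We treat separate cuts in §5, prove the lower bounds in §6, and compare the bounds in §7.

## 2 A cutting plane algorithm based on predicted vertices

In this section we minimize a linear function $f^{\mathsf T}z$ over a nonempty set $S\subset P_0$. Here $P_0\subset\mathbb R^\nu$ is a known polytope defined by $r$ linear equations and inequalities. A *cut* is a nonzero $a\in\mathbb R^{\nu+1}$, standing for the inequality $a^{\mathsf T}(z,1)\ge0$. Given $z\in P_0$, the oracle either reports that $z\in S$ or returns a cut that is valid on $S$ and violated by $z$. We assume the following.

(A3) The master knows polynomial maps $a_j:\mathbb R^N\to\mathbb R^{\nu+1}$, $j\in J$, of degree at most $d\ge1$. It also knows a finite collection $\mathcal I$ of subsets of $J$, each with at most $s$ members. For some unknown $\xi\in\mathbb R^N$ and $I^*\in\mathcal I$, every returned cut is a scalar multiple of $a_j(\xi)$ for some $j\in I^*$.

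The idea is that each cut either could have been predicted from the earlier ones, or imposes a new algebraic equation on $\xi$. We need two standard facts.

*Bézout's inequality* [11]. Let $Z\subset\mathbb C^N$ be an irreducible variety, and let $g$ be a polynomial of degree at most $d$ that is not identically zero on $Z$. Then the irreducible components of $Z\cap\{g=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $d\deg Z$.

*The centerpoint theorem* [18]. The convex hull of a finite weighted subset of $\mathbb R^\nu$ contains a point $z$ such that every closed halfspace containing $z$ carries at least a fraction $1/(\nu+1)$ of the weight.

### 2.1 The description of the algorithm

A *hypothesis* is a pair $(I,Z)$, where $I\in\mathcal I$ and $Z\subset\mathbb C^N$ is an irreducible variety. It is *correct* if $I=I^*$ and $\xi\in Z$. For a parameter $\Delta\ge1$, its *mass* is $\deg Z\cdot\Delta^{\dim Z}$, which is at least $1$.

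The hypothesis *predicts* a cut $a$ if, for some $j\in I$, the map $a_j$ is not identically zero on $Z$ and $a_j(Z)\subset\mathbb Ca$. When a hypothesis is created, it receives a *list* consisting of the cuts it predicts and all cuts returned up to that time. Proportional vectors are identified in lists.

We start with the hypotheses $(I,\mathbb C^N)$, $I\in\mathcal I$. When a cut $a$ is returned, each hypothesis $(I,Z)$ is updated as follows.

**Case 1.** $a$ is on its list. The hypothesis is kept.

**Case 2.** $a$ is not on its list. For each $j\in I$, choose if possible a $2\times2$ minor $g_j$ of the matrix $[a_j(\cdot),a]$ that is not identically zero on $Z$. The hypothesis is replaced by its *children* $(I,Z')$, where $Z'$ ranges over the irreducible components of the sets $Z\cap\{g_j=0\}$.

**Lemma 1** *Under (A3) the following hold at all times.*

*(a) Every list contains all cuts returned so far and has at most $2s$ members.*

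*(b) Some hypothesis is correct.*

*(c) The children of a hypothesis of mass $\mu$ have total mass at most $sd\mu/\Delta$.*

**PROOF.** Up to proportionality, at most $s$ cuts are ever returned, and each $j\in I$ predicts at most one. Together with the update rule, this gives (a).

For (b), suppose a correct hypothesis falls under Case 2. Then $a$ is a multiple of $a_j(\xi)\ne0$ for some $j\in I^*$. Since $a$ is not predicted, the minor $g_j$ exists. It vanishes at $\xi$, so some child is correct.

Part (c) is Bézout's inequality, summed over $j$. $\square$

A *candidate* of a hypothesis is a point of $P_0$ that is the unique solution of $\nu$ equations, each obtained from a constraint of $P_0$ or from a cut on the list. Each hypothesis has at most $V:=(r+2s)^\nu$ candidates.

Let $P$ be $P_0$ intersected with the returned cuts, and let $U$ be the least value of $f^{\mathsf T}z$ at a trial point reported to be in $S$. A candidate $y$ is *live* if $y\in P$ and $f^{\mathsf T}y<U$. Each live candidate is given the mass of its hypothesis as weight, and weights from different hypotheses are added.

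**Algorithm 1.**

```
Initialization:
    Δ := 2sdV;  P := P_0;  U := +∞;  create the initial hypotheses.
Main Step:
    while min{f'z : z in P} < U do
        z := a centerpoint of the weighted live candidates;
        call the oracle at z;
        if z is in S then U := min{U, f'z};
        else add the returned cut to P and update the hypotheses;
    end while;
    return the trial point that attains U.
```

The stopping test is that of [21]. Only the choice of trial point is different.

### 2.2 The complexity of the algorithm

**Theorem 2** *Under (A3), Algorithm 1 returns an exact minimizer after at most*

$$1+2(\nu+1)\big(\ln|\mathcal I|+(N+1)\ln\Delta\big)$$

*calls, where $\Delta=2sd(r+2s)^\nu$.*

**PROOF.** At termination $U\le\min_Pf^{\mathsf T}z\le\inf_Sf^{\mathsf T}z\le U$, so the output is optimal.

Let $\Omega$ be the total weight of the live candidates. Initially $\Omega\le|\mathcal I|V\Delta^N\le|\mathcal I|\Delta^{N+1}$. If the algorithm has not stopped, a vertex of $P$ minimizing $f^{\mathsf T}z$ is a live candidate of *every* hypothesis, by Lemma 1(a). By Lemma 1(b) at least one hypothesis exists, so $\Omega\ge1$.

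We show that each call reduces $\Omega$ by at least $\Omega/(2\nu+2)$. If $z\in S$, all candidates in the halfspace $\{y:f^{\mathsf T}y\ge f^{\mathsf T}z\}$ cease to be live, and they carry weight at least $\Omega/(\nu+1)$.

Otherwise a cut $a$ is returned. The halfspace

$$\Pi:=\{y:a^{\mathsf T}(y,1)\le a^{\mathsf T}(z,1)\}$$

carries weight at least $\Omega/(\nu+1)$, and all its points violate the cut. A hypothesis that is kept loses all its weight in $\Pi$. A hypothesis of mass $\mu$ that is replaced had weight at least $\mu$, while by Lemma 1(c) its children have weight at most $Vsd\mu/\Delta=\mu/2$. It therefore loses at least half its weight. In both cases the loss is at least half the weight that the hypothesis had in $\Pi$.

Thus, if the algorithm has not stopped after $k$ calls, then $1\le|\mathcal I|\Delta^{N+1}\exp(-k/(2\nu+2))$. $\square$

## 3 The work of the oracle

We now verify (A3) for the cuts (3) and (4), with $z:=(x,\theta)$. Let $\xi$ consist of all entries of $p^l,q^l,h^l,M^l,T^l$ for all $l$, so that $N=O(KD^2)$. Put $s_0:=(n_2+2m_2)^{m_2}$, and note that $\log s_0=O(D\log D)$.

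**Lemma 3** *There are at most $Ks_0+s_0^K$ polynomial maps of degree at most $Km_2+2$, depending only on the dimensions, such that every cut (3) or (4) is a multiple of the value of one of them at $\xi$. For a single term of (4), $s_0$ maps of degree at most $m_2+2$ in the $O(D^2)$ data of that realization suffice.*

**PROOF.** A vertex in (3) or (4) is determined by a *basis*, that is, by $m_2$ linearly independent tight constraints. There are at most $s_0$ choices of basis. Express the vertex by Cramer's rule and multiply the cut by the determinant of the basis. For (4), multiply by the product of the $K$ determinants. The resulting coefficients are polynomials of the stated degrees. $\square$

The term $s_0^K$ would cost an extra factor $K$ in Theorem 2. With consistent tie-breaking, far fewer of these maps occur in any one problem. We use the following form of Warren's bound [17,22]: $m$ real polynomials of degree at most $d\ge1$ in $N$ variables attain at most $(44dm)^N$ sign vectors in $\{-,0,+\}^m$.

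**Lemma 4** *Let $\Lambda:=D\log D+\log K$. For the lexicographic oracle, (A3) holds with $\log s=O(n_1\Lambda)$ and $\log|\mathcal I|=O(Nn_1\Lambda)$.*

**PROOF.** For each $l$ and $x\in\mathbb R^{n_1}$, consider the bases that define vertices of $W^l$. Select the one that lexicographically maximizes

$$\big(w^{\mathsf T}(h^l-T^lx),\ -(T^l)^{\mathsf T}w\big).$$

Remaining ties give identical cuts and are broken by a fixed order. Let $\beta(\xi,x)$ be the resulting $K$-tuple of bases. Let $I(\xi)$ consist of the indices of all feasibility cuts and all tuples $\beta(\xi,x)$, $x\in\mathbb R^{n_1}$. Take $\mathcal I$ to be the collection of all sets $I(\xi)$ with $\xi$ satisfying (A1). It depends only on the dimensions.

The tuple $\beta(\xi,x)$ is determined by the signs of the following polynomials:

- the determinants of the bases;
- the numerators of the slacks in $(M^l)^{\mathsf T}w\le q^l$;
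- for each pair of bases of the same realization, the $n_1+1$ differences to be compared, with denominators cleared.

There are $m\le Ks_0^2(n_1+n_2+2)$ of them, so $\log m=O(\Lambda)$. Each is affine in $x$ and has degree at most $2m_2+1$ in $\xi$. For fixed $\xi$ they attain at most $(44m)^{n_1}$ sign vectors. This gives the bound on $s$.

Write these affine functions of $x$, followed by the constant function $1$, as the rows of an $(m+1)\times(n_1+1)$ matrix. The signs of all its minors determine the set of sign vectors of its column space, since they determine the rank, a column basis and the corresponding chirotope [4, §3.5]. The sign vectors attained by points $x$ are those whose last entry is positive. Hence the signs of the minors determine $I(\xi)$.

There are at most $(m+n_1+2)^{n_1+1}$ minors, each of degree at most $(n_1+1)(2m_2+1)$ in $\xi$. Warren's bound in the variables $\xi$ gives the bound on $|\mathcal I|$. $\square$

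## 4 Application to stochastic linear programs

**Theorem 5** *Under (A1) and (A2), an exact minimizer of (1) can be found with*

*(a) $O(K^2D^5\log D)$ calls to any vertex oracle;*

*(b) $O(KD^5(D\log D+\log K))$ calls to the lexicographic oracle.*

**PROOF.** Apply Theorem 2 with $P_0:=X\times[-R,R]$, $S:=\{(x,\theta)\in P_0:\mathcal Q(x)\le\theta\}$ and objective $c^{\mathsf T}x+\theta$. Then $\nu=n_1+1$ and $r\le3\nu$. By (A2), minimizers over $S$ yield minimizers of (1).

For (a), take $\mathcal I:=\{J\}$, where $J$ indexes all the maps of Lemma 3. Then $\ln\Delta=O(KD^2\log D)$, and the number of calls is $O(\nu N\ln\Delta)=O(K^2D^5\log D)$.

For (b), the answer at $\bar x$ either is a cut violated by $(\bar x,\bar\theta)$ or shows that this point is in $S$. Lemma 4 gives $\ln\Delta=O(D^2\Lambda)$ and $\ln|\mathcal I|=O(ND\Lambda)$. The number of calls is therefore $O(KD^5\Lambda)$. $\square$

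The case $K=1$ has a consequence outside stochastic programming.

**Corollary 6** *Let $S$ be a full-dimensional polytope in a known box. Suppose $S$ is a linear image of an unknown polytope with at most $D$ facets, where $D$ is known. Given a separation oracle that returns facet-defining inequalities, a linear function can be minimized exactly over $S$ with $O(D^5\log D)$ calls.*

**PROOF.** The dimension is less than $D$. Write $S=\{x:My=h-Tx\text{ for some }y\ge0\}$ with $y\in\mathbb R^D$. Since $S$ is full-dimensional, deleting redundant equations leaves $M$ with full row rank.

By Farkas' lemma, each facet has the form $w^{\mathsf T}(h-Tx)\le0$ with $w$ on an extreme ray of the pointed cone $\{w:M^{\mathsf T}w\le0\}$. Scaled to $\|w\|_\infty=1$, this $w$ is a vertex as in (3). Now apply Theorem 2 as in the proof of Theorem 5(a), once for each of the at most $D$ possible row counts, or once with the union of the corresponding families of maps. The latter gives the stated bound. $\square$

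## 5 A multi-cut algorithm for fixed first-stage dimension

In this section $n_1$ is fixed and $\mathcal Q$ is finite on $X$. We use the *cutting lemma* [14]. Given finitely many weighted hyperplanes in $\mathbb R^j$, any $j$-simplex can be divided into $O_j(1)$ simplices with disjoint interiors, so that the interior of each meets hyperplanes of at most $1/8$ of the total weight.

### 5.1 The description of the algorithm

We call the affine functions returned for realization $l$ its *pieces*. Let $G(x)$ be $c^{\mathsf T}x$ plus the sum over $l$ of the largest returned piece at $x$. Let $U$ be the least objective value found. Then $G$ is a convex minorant of the objective, $G$ never decreases, and $U$ never increases.

We describe a procedure $\mathrm{Solve}(\Sigma_0)$ which, for a $j$-simplex $\Sigma_0\subset X$, ends with $G\ge U$ on $\Sigma_0$. Applying it to each simplex of a triangulation of $X$ solves (1). For $j=0$ it makes one call.

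For $j\ge1$ it maintains a simplex $\Sigma$, initially $\Sigma_0$, such that $G\ge U$ on $\Sigma_0\setminus\Sigma$. It calls the oracle at the vertices of each successive $\Sigma$. For every $l$ it keeps a separate system of hypotheses, updated by these answers only. This system uses the single-term maps of Lemma 3, with $V:=4s_0^2$ and $\Delta:=2s_0(m_2+2)V$. Members of a list with nonzero $\theta$-coefficient are also regarded as pieces.

Two pieces *cross* on $\Sigma$ if their difference takes both signs there. Realization $l$ becomes *settled* once no two pieces received by its hypotheses cross on $\Sigma$. One of these pieces then dominates the others on $\Sigma$, and so agrees with $p^lQ^l$ at every vertex. By convexity it equals $p^lQ^l$ on all of $\Sigma$, and $l$ needs no further attention.

For unsettled $l$, give each crossing pair on each list the mass of its hypothesis. Let $\Omega_l$ be the total. While some realization is unsettled, perform the following stage.

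1. Give each crossing pair its weight divided by $\Omega_l$. Apply the cutting lemma, in the affine hull of $\Sigma$, to the hyperplanes on which the two pieces of a pair agree.
2. Apply Solve to every facet of every resulting simplex.
3. The convex set $\{x\in\Sigma:G(x)<U\}$ now avoids all these facets. If it is empty, stop. Otherwise it lies in a single simplex $\Sigma'$. Replace $\Sigma$ by $\Sigma'$, call the oracle at its vertices, and update the hypotheses.

When all realizations are settled, $G$ equals the objective on $\Sigma$. One call at its minimizer over $\Sigma$ finishes the procedure.

### 5.2 The complexity of the algorithm

**Theorem 7** *Suppose that (A1) and (A2) hold and $\mathcal Q$ is finite on $X$. For fixed $n_1$, an exact minimizer of (1) can be found with $O\big((D^3\log D\,\log(KD))^{n_1}\big)$ calls to the multi-cut oracle.*

**PROOF.** By Lemma 1(a), every hypothesis of an unsettled realization has a crossing pair. Since the total mass never increases, $0\le\ln\Omega_l\le\Phi$ for some $\Phi=O(D^3\log D)$.

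Consider one stage. By Lemma 1(c), the descendants of a replaced hypothesis have at most half its former weight. Hence no $\Omega_l$ increases.

Averaged over unsettled $l$, the fraction of the former weight $\Omega_l$ that crosses on $\Sigma'$ is at most $1/8$. For at least half of these $l$ it is therefore at most $1/4$. For such $l$, the new weight is at most $\Omega_l/4+\Omega_l/2$.

It follows that the sum of $1+\ln\Omega_l$ over unsettled $l$ loses a fraction at least $\ln(4/3)/(2+2\Phi)$ of its value in each stage. This sum starts at no more than $K(1+\Phi)$, and it is at least $1$ while any realization is unsettled. So there are $O(\Phi\log(K\Phi))$ stages.

Each stage makes $O(1)$ oracle calls and $O(1)$ applications of Solve in dimension $j-1$. Finally, $X$ has a triangulation with $O(1)$ simplices. $\square$

## 6 Lower bounds on the number of calls

In both constructions $c=0$, the first-stage feasible set is $[-1,1]^{n_1}$, and every $Q^l$ is finite everywhere. A translation brings the box into the form used in §1. For such problems the answer at $x$ consists of values and lexicographically largest subgradients. It therefore depends only on the functions near $x$.

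We choose the problem at random and fix the algorithm's random choices. Averaging then gives a single bad problem for any randomized algorithm.

### 6.1 Aggregated cuts

**Theorem 8** *Let $K=2k+1\ge3$, $n_1=m_2=1$ and $n_2=2$. For any randomized algorithm making fewer than $k$ calls to the lexicographic oracle, there is a problem on which its error exceeds $(8K^2)^{-k}/K$ with probability at least $3/4$.*

**PROOF.** We take $\mathcal Q(x):=K^{-1}\sum_l|x-h^l|$. Let $r_i:=(8K^2)^{-i}$ and $\bar h_0:=0$. For $i=1,\dots,k$, choose $u_i$ independently and uniformly from $[-r_{i-1}/(4K),\,r_{i-1}/(4K)]$, and put $\bar h_i:=\bar h_{i-1}+u_i$. The numbers $h^l$ are $\bar h_k$ and the $k$ pairs

$$\bar h_{i-1}-\tfrac12r_{i-1},\qquad \bar h_{i-1}+\tfrac12r_{i-1}-(2k-2i+1)u_i.$$

Let $J_i:=[\bar h_i-r_i,\bar h_i+r_i]$. Pair $i$ lies in $J_{i-1}$, with one member on each side of $J_i$. Thus $\bar h_k$ is the median, and every point outside $J_k$ has error greater than $r_k/K$.

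The $2k-2i+1$ numbers lying in $J_i$ have mean $\bar h_i$, by downward induction on $i$. Outside $J_i$ their terms therefore sum to $(2k-2i+1)|x-\bar h_i|$. So $\mathcal Q$ depends there only on $u_1,\dots,u_i$.

Regard the output as the $k$-th trial point. As long as each point number $i'<i$ misses $J_{i'}$, point number $i$ is a function of $u_1,\dots,u_{i-1}$. Such a function falls in $J_i$ with probability at most $4Kr_i/r_{i-1}=1/(2K)$. Summing over $i$ gives less than $1/4$. $\square$

### 6.2 Separate cuts

With separate cuts, each $Q^l$ can be examined by itself. We hide the essential part of each one behind a short sequence of locks. Opening all the locks of one realization reveals the next key.

Let $K=2^H\ge2$, $\kappa:=3H+2$ and $n_1:=(H+1)\kappa$. Divide $x$ into blocks of length $\kappa$, numbered $0,\dots,H$. For $1\le\tau\le K$, let $2^{v(\tau)}$ be the largest power of two dividing $\tau$, and put $\tau':=\tau-2^{v(\tau)}$. Let $\rho$ be the largest power of two not exceeding $1/(64K\kappa)$.

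Choose independent uniform *keys* $\sigma_1,\dots,\sigma_K\in\{-1,1\}^\kappa$. Put $\bar x_0:=0$, and obtain $\bar x_\tau$ from $\bar x_{\tau-1}$ by adding $\rho^\tau\sigma_\tau$ to block $v(\tau)$. With $x^*:=\bar x_K$ we have

$$\|x^*-\bar x_\tau\|_\infty\le2\rho^{\tau+1}. \tag{5}$$

For given $\tau$, let $u$ denote block $v(\tau)$ of $x-\bar x_{\tau'}$. Define

$$\delta_\tau(x):=\|u-\rho^\tau\sigma_\tau\|_1,\qquad g_\tau(x):=\sum_{i=1}^\kappa\max\{0,|u_i|-\rho^\tau\},$$

$$\ell_\tau(x):=\tfrac12\sigma_\tau^{\mathsf T}(u-\rho^\tau\sigma_\tau)+\tfrac14\rho^\tau.$$

Checking each coordinate gives $g_\tau\le\delta_\tau$ and

$$\tfrac14\rho^\tau-\tfrac32\delta_\tau\le\ell_\tau-g_\tau\le\tfrac14\rho^\tau-\tfrac12\delta_\tau. \tag{6}$$

We say that $x$ *hits* $\tau$ if $\delta_\tau(x)<\rho^\tau$. In that case $\sigma_\tau$ is the sign vector of $u$.

Indices strictly between $\tau'$ and $\tau$ use blocks below $v(\tau)$. Hence $u-\rho^\tau\sigma_\tau$ is block $v(\tau)$ of $x-\bar x_\tau$, and (5) yields

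$$\delta_\tau(x^*)\le2\kappa\rho^{\tau+1}\le\rho^\tau/64. \tag{7}$$

Next define the scales

$$\lambda_1:=1,\qquad\eta_\tau:=\rho^{\tau-\tau'}\lambda_\tau,\qquad\lambda_{\tau+1}:=\rho\eta_\tau,\qquad\gamma_\tau:=\rho^\tau\lambda_\tau,$$

so that $\gamma_{\tau+1}\le\rho^3\gamma_\tau$. Let

$$G_\tau(x):=\lambda_\tau g_\tau(x)+\eta_\tau\|x-\bar x_{\tau'}\|_\infty.$$

The function $G_\tau$ depends only on the keys with indices at most $\tau'$. By (5),

$$\eta_\tau\|x^*-\bar x_{\tau'}\|_\infty\le2\rho\gamma_\tau\le\gamma_\tau/32. \tag{8}$$

Number the realizations $t=0,\dots,K-1$ and give each probability $1/K$. The *prefixes* of $t$ are $t_1<\dots<t_m=t$, defined by $t_{i-1}=t_i'$ and $t_0=0$. Here $m\le H$, and $m=0$ for $t=0$. Put

$$\varphi_{m+1}:=\begin{cases}-2^{v(t+1)}\lambda_{t+1}\ell_{t+1}&\text{if }t\le K-2,\\ \lambda_K\delta_K&\text{if }t=K-1,\end{cases}$$

$$\varphi_i:=\max\{G_{t_i},\ \lambda_{t_i}\ell_{t_i}+\varphi_{i+1}\}\quad(i=m,\dots,1),\qquad Q^t:=\varphi_1. \tag{9}$$

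Introduce a variable for each maximum and each norm. This expresses $Q^t$ as the value of a linear program with $O(Hn_1)=O(\log^3K)$ rows and columns. Adding slacks, splitting free variables and padding give the form (2) with (A1). The keys enter only $T^t$ and $h^t$.

**Lemma 9** *Let $\tau=t_i$ be a prefix of $t$.*

*(a) If $x$ does not hit $\tau$, then $\varphi_i=G_\tau$ in a neighborhood of $x$.*

*(b) At $x^*$, the second term attains the maximum defining $\varphi_i$.*

**PROOF.** The function $\varphi_{i+1}$ is built from $G$, $\ell$ and $\delta$ terms with indices greater than $\tau$. Its Lipschitz constant in the maximum norm is therefore at most

$$(H(\kappa+1)+K\kappa)\lambda_{\tau+1}\le3K\kappa\rho\,\eta_\tau\le\eta_\tau.$$

By (7) and (8), $0\le G_j(x^*)\le\gamma_j$ and $\lambda_j|\ell_j(x^*)|\le\gamma_j$ for every $j$. Hence

$$|\varphi_{i+1}(x^*)|\le(2H+K)\gamma_{\tau+1}\le\gamma_\tau/32. \tag{10}$$

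Combining these two estimates with (8) gives, for all $x$,

$$\varphi_{i+1}(x)\le\gamma_\tau/16+\eta_\tau\|x-\bar x_{\tau'}\|_\infty.$$

Let $E:=\lambda_\tau\ell_\tau+\varphi_{i+1}-G_\tau$. By (6), $E(x)\le5\gamma_\tau/16-\lambda_\tau\delta_\tau(x)/2$. This is negative if $x$ does not hit $\tau$, and (a) follows by continuity.

By (6), (7), (8) and (10),

$$E(x^*)\ge\big(\tfrac14-\tfrac3{128}-\tfrac1{32}-\tfrac1{32}\big)\gamma_\tau>0,$$

which proves (b). $\square$

**Lemma 10** *We have $\mathcal Q\ge\lambda_K\delta_K/K$ everywhere, and $\mathcal Q(x^*)=0$.*

**PROOF.** By (9), $Q^t\ge\sum_{i=1}^m\lambda_{t_i}\ell_{t_i}+\varphi_{m+1}$. By Lemma 9(b), equality holds at $x^*$. Sum these inequalities over $t$.

Each $\tau\le K-1$ is a prefix of exactly the $2^{v(\tau)}$ numbers $\tau,\dots,\tau+2^{v(\tau)}-1$. The resulting copies of $\lambda_\tau\ell_\tau$ are cancelled by the last term of realization $\tau-1$. Only $\lambda_K\delta_K$ remains, and it vanishes at $x^*$. $\square$

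**Theorem 11** *Let $K\ge2$ be a power of two. There is a family of problems with $n_1=O(\log^2K)$ and $D=O(\log^3K)$, and a number $\varepsilon$ with $\log(1/\varepsilon)=O(K\log^2K)$, for which the following holds. Any randomized algorithm making fewer than $K$ calls to the multi-cut oracle has error at least $\varepsilon$, with probability at least $3/4$, on some problem of the family. This remains true if one call may evaluate each realization at $K$ points chosen separately for it.*

**PROOF.** Take $\varepsilon:=\gamma_K/K$. Since $\sum_{\tau<K}2^{v(\tau)}=KH/2$ and $\log(1/\rho)=O(H)$, we have $\log(1/\varepsilon)=O(KH^2)$. By Lemma 10, a point with error less than $\varepsilon$ must hit $K$.

Consider a modified run, in which call number $j$ is answered as follows.

- For $t<j$, use $Q^t$. It depends only on $\sigma_1,\dots,\sigma_j$.
- For $t\ge j$, let $\tau=t_i$ be the first prefix of $t$ with $\tau\ge j$. Use (9) with $\varphi_i$ replaced by $G_\tau$. Since $\tau'<j$, this function depends only on $\sigma_1,\dots,\sigma_{j-1}$.

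By induction, the points of call $j$ in the modified run depend only on $\sigma_1,\dots,\sigma_{j-1}$. So does $\bar x_{\tau'}$ in the second case. Each point presented to a realization $t\ge j$ therefore hits the corresponding $\tau$ with probability at most $2^{-\kappa}$. After at most $K-1$ calls, the output likewise hits $K$ with probability at most $2^{-\kappa}$.

There are at most $K^3$ such events, so the probability that any occurs is at most $K^32^{-\kappa}=1/4$. If none occurs, Lemma 9(a) shows that the modified run coincides with the true run, and its output does not hit $K$. $\square$

## 7 Comparison of the bounds

Call a problem *normalized* if it satisfies (A1), $c=0$, the first-stage feasible set is $[0,1]^{n_1}$, and $0\le\mathcal Q\le1$ on this set.

**Corollary 12** *There is a constant $C$ with the following property. Let $B:=\min\{K,L\}\ge C$ and $D\ge C\log^3B$. Consider normalized problems with $K$ realizations and dimensions at most $D$. The worst-case number of calls needed to reach error $2^{-L}$ with probability at least $1/2$ is*

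$$\Omega(B/\log^2B)\quad\text{and}\quad O(BD^6\log D).$$

*This holds for both the lexicographic and the multi-cut oracle.*

**PROOF.** If $L\le K$, the center of gravity method [16] needs $O(n_1L)$ calls. If $K\le L$, use Theorem 5(b).

For the lower bound, use Theorem 11 with a power of two $K'$ that is within a constant factor of $B/\log^2B$ and small enough. The functions (9) have Lipschitz constant at most $3K'\kappa$. Normalization therefore changes $\log(1/\varepsilon)$ by only $O(\log K')$. To obtain $K$ realizations, repeat one of them and divide its probability among the copies. A multi-cut answer determines the lexicographic answer, so the bound applies to both oracles. $\square$

Thus the nearly linear dependence on $L$ in the bound of [1] is unavoidable while $L\le K$, even with separate cuts. Beyond that range it can be removed. The bounds for exact solution are collected below, with $\Lambda=D\log D+\log K$.

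| Oracle | Upper bound | Lower bound |
|---|---|---|
| Vertex | $O(K^2D^5\log D)$ | $(K-1)/2$, with $D=2$ and $K$ odd |
| Lexicographic | $O(KD^5\Lambda)$ | $(K-1)/2$, with $D=2$ and $K$ odd |
| Multi-cut | $O(KD^5\Lambda)$ | $K$, with $D=O(\log^3K)$ and $K$ a power of two |
| Multi-cut, $n_1$ fixed, $\mathcal Q$ finite on $X$ | $O((D^3\log D\log(KD))^{n_1})$ | not studied |

We have not tried to optimize the powers of $D$. We leave open whether the master's work can be made polynomial. We also leave open whether $K\cdot(D\log K)^{O(1)}$ individual second-stage solutions suffice when the master may examine realizations selectively.

## References

[1] K. A. Ariyawansa and P. L. Jiang, Polynomial cutting plane algorithms for two-stage stochastic linear programs based on ellipsoids, volumetric centers and analytic centers, manuscript.

[2] A. Basu and T. Oertel, Centerpoints: a link between optimization and convex geometry, *SIAM J. Optim.* **27** (2017) 866–889.

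[3] J. R. Birge and F. V. Louveaux, A multicut algorithm for two-stage stochastic linear programs, *European J. Oper. Res.* **34** (1988) 384–392.

[4] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler, *Oriented Matroids*, 2nd ed. (Cambridge University Press, 1999).

[5] H. Chase and J. Freitag, Model theory and machine learning, *Bull. Symbolic Logic* **25** (2019) 319–332.

[6] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, Block-structured integer and linear programming in strongly polynomial and near linear time, arXiv:2002.07745.

[7] D. Dadush, L. A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, *Proc. SODA* (2022); arXiv:2606.11820.

[8] P. M. Fenwick, A new data structure for cumulative frequency tables, *Software: Practice and Experience* **24** (1994) 327–336.

[9] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7** (1987) 49–65.

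[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[11] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* **24** (1983) 239–277.

[12] H. Jiang, Minimizing convex functions with rational minimizers, arXiv:2007.01445.

[13] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988) 285–318.

[14] J. Matoušek, Cutting hyperplane arrangements, *Discrete Comput. Geom.* **6** (1991) 385–406.

[15] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM* **31** (1984) 114–127.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[17] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* **316** (1993) 573–577.

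[18] R. Rado, A theorem on general measure, *J. London Math. Soc.* **21** (1946) 291–300.

[19] J. F. Traub and H. Woźniakowski, Complexity of linear programming, *Oper. Res. Lett.* **1** (1982) 59–62.

[20] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Programming* **73** (1996) 291–341.

[21] R. M. Van Slyke and R. J.-B. Wets, L-shaped linear programs with applications to optimal control and stochastic programming, *SIAM J. Appl. Math.* **17** (1969) 638–663.

[22] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968) 167–178.
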